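# An Interior Subgradient Method for Mixed Variational Inequalities with Unbounded Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone mixed variational inequalities on a compact convex set $X\subset\mathbb R^n$ whose data may grow arbitrarily fast at the boundary. From a $\nu$-self-concordant barrier for $X$ we construct an interior subgradient method. After $N\ge64\nu$ evaluations, the gap of its averaged point is at most the largest gap on any homothetic copy of $X$ of ratio $8\sqrt{\nu/N}$ inside $X$. This gives an $O(\sqrt{\nu/N})$ estimate with no growth condition and no logarithmic factor. In the worst case over $X$ the order is optimal, even for randomized methods. On the density matrices of even order $m$, minimizing a convex function to a fraction $\varepsilon$ of its range takes $\Theta(m/\varepsilon^2)$ evaluations when $\sqrt{800/m}\le\varepsilon\le1/20$.

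## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and convex, let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone, and let $f$ be proper, convex, and lower semicontinuous. The mixed variational inequality (MVI) asks for $x^*\in X$ and $u^*\in F(x^*)$ with
$$\langle u^*,x-x^*\rangle+f(x)-f(x^*)\ge0,\qquad\forall x\in X.\tag{1}$$
It covers convex minimization ($F=0$) and generalized variational inequalities ($f=0$).

Tang and Wang [1], extending Auslender and Teboulle [2], solve (1) by a subgradient method whose iterates never touch the boundary. They assume that $F$ and $\partial f$ are bounded on bounded subsets of $\operatorname{ri}X$. This excludes entropies, logarithmic utilities, and inverse-matrix costs, for which staying in the interior matters most. We ask what can be guaranteed when the assumption is deleted and no growth condition replaces it.

Three lines of work bear on this question.

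The first uses weaker growth conditions [3–5]. Closest to us is Nesterov's barrier subgradient method [6]. For subgradients bounded in the local norm of a $\nu$-self-concordant barrier, its error is of order $\sqrt{\nu/N}$ times a logarithm. The regret bound of Abernethy, Hazan, and Rakhlin [7] similarly gives $\sqrt{\nu\ln N/N}$.

The second normalizes the steps in a fixed norm [8, 9]. Combined with the accuracy certificates of Nemirovski, Onn, and Rothblum [10], this handles unbounded operators [11]. The evaluation bound then contains the squared ratio of the outer and inner radii of $X$. For density matrices of order $m$, that factor is at least of order $m^2$, whereas $\nu=m$.

The third consists of cutting plane methods [8, 10]. Their evaluation bounds grow at least linearly with the dimension, which is again of order $m^2$ in this example.

In this paper we first show that the method of [1], suitably normalized, converges on bounded sets without the boundedness assumption (Theorem 6). Our main result is a method of order $\sqrt{\nu/N}$ for arbitrary monotone data defined on $\operatorname{ri}X$ (Theorem 10). Its distance comes from the barrier of a dilated copy of $X$. Section 4 gives matching lower bounds. Throughout, we count only evaluations of $F$ and $\partial f$.

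## 2. Preliminaries

As in [1], write $X=\bar C\cap V$, where $C$ is open and convex and $V$ is affine of positive dimension. Let $E$ be the linear subspace parallel to $V$, and put $X^\circ=C\cap V$.

*Assumption A.*

(A₁) $X$ is bounded and $X^\circ\ne\emptyset$, so that $X^\circ=\operatorname{ri}X$.

(A₂) $F$ is monotone and has nonempty values on $X^\circ$.

(A₃) $f$ is convex, lower semicontinuous, and finite on $X^\circ$.

We may set $f=+\infty$ outside $X$. Then $G:=F+\partial f$ is monotone and has nonempty values on $X^\circ$.

*Definition 1.* The gap function of [1] is
$$\gamma(z)=\sup\{\langle u,z-\xi\rangle+f(z)-f(\xi):\ \xi\in\operatorname{dom}f,\ u\in F(\xi)\}.$$
For $0<\rho\le1$, define
$$\omega(\rho)=\inf_{y\in X}\ \sup\{\gamma(z):z\in(1-\rho)y+\rho X\}.$$

If $F=0$, then $\gamma=f-\min_Xf$, and $\omega(1)$ is the range of $f$ on $X$.

Given points $x^k\in X^\circ$, vectors $g^k\in G(x^k)$, and weights $\lambda_k>0$, we always write
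$$s_l=\sum_{k=1}^l\lambda_k,\qquad z^l=\frac1{s_l}\sum_{k=1}^l\lambda_kx^k.$$

**Lemma 2.** *Under Assumption A:*

(a) $\langle g,z-x\rangle\le\gamma(z)$ *for* $x\in X^\circ$, $g\in G(x)$, *and* $z\in X$;

(b) $s_l\gamma(z^l)\le\max_{\xi\in X}\sum_{k=1}^l\lambda_k\langle g^k,x^k-\xi\rangle$;

(c) $\gamma$ *is convex, lower semicontinuous, and nonnegative on* $X$, *and* $\omega(\rho)<\infty$ *for* $\rho<1$.

*Proof.* (a) Write $g=u+v$ with $u\in F(x)$ and $v\in\partial f(x)$, and use $\langle v,z-x\rangle\le f(z)-f(x)$.

(b) For $\xi\in\operatorname{dom}f$ and $u\in F(\xi)$, monotonicity and the subgradient inequality give
$$\langle u,x^k-\xi\rangle+f(x^k)-f(\xi)\le\langle g^k,x^k-\xi\rangle.$$
Average these inequalities and use the convexity of $f$.

(c) The function $\gamma$ is a supremum of convex lower semicontinuous functions. Fix $y\in X^\circ$ and $g\in G(y)$. For $z\in X$, $0<t<1$, and $g_t\in G(z+t(y-z))$, item (a) and monotonicity give
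$$\gamma(z)\ge-t\langle g_t,y-z\rangle\ge-t\langle g,y-z\rangle.$$
Letting $t\to0$ yields $\gamma(z)\ge0$. By (b) with $l=1$, $\gamma$ is finite, hence continuous, on $X^\circ$. It is therefore bounded on the compact set $(1-\rho)y+\rho X\subset X^\circ$. □

*Remark 3.* By monotonicity, every solution of (1) is a zero of $\gamma$. Conversely, suppose that $F$ is maximal monotone and $\operatorname{ri}\operatorname{dom}F$ meets $X^\circ$. Then $G$ is maximal monotone by Rockafellar's sum theorem. If $\gamma(z)=0$, the proof of (a) gives $\langle g,z-x\rangle\le0$ on the whole graph of $G$. Hence $0\in G(z)$, and $z$ solves (1).

Let $\Phi$ be a $\nu$-self-concordant barrier for $X$ relative to $V$. For $x\in X^\circ$ and $h\in E$, put
$$\|h\|_x=\langle\nabla^2\Phi(x)h,h\rangle^{1/2},\qquad\|g\|_x^*=\max\{\langle g,h\rangle:h\in E,\ \|h\|_x\le1\}.$$

**Lemma 4** (see [12, Chapter 4]). *The barrier $\Phi$ has a positive definite Hessian on $E$, tends to $+\infty$ at the relative boundary of $X$, and has a unique minimizer $c$. For $x\in X^\circ$:*

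(i) $x+h\in X$ *whenever* $h\in E$ *and* $\|h\|_x\le1$;

(ii) $\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\ge t-\ln(1+t)$ *for* $y\in X^\circ$, *where* $t=\|y-x\|_x$;

(iii) $\langle\nabla\Phi(x),\xi-x\rangle\le\nu$ *for* $\xi\in X$.

By (iii), the derivative of $t\mapsto\Phi(c+t(\xi-c))$ is at most $\nu/(1-t)$. Consequently,
$$\Phi\big((c+\xi)/2\big)-\Phi(c)\le\nu\ln2,\qquad\forall\xi\in X.\tag{2}$$

## 3. An Interior Subgradient Method for Unbounded Operators

In [1], boundedness keeps the normalizing factors away from zero. It is enough to bound the sum of the weights from below, and monotonicity provides such a bound. The next lemma adapts the certificate argument of [10] to homothetic copies of $X$.

**Lemma 5.** *Let Assumption A hold. Suppose that $R,S>0$ satisfy*
$$\max_{\xi\in X}\sum_{k=1}^l\lambda_k\langle g^k,x^k-\xi\rangle\le R,\qquad\sum_{k=1}^l\lambda_k\max_{\xi\in X}\langle g^k,\xi-x^k\rangle\ge S-R.\tag{3}$$
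*Put $\delta=R/S$. Then, for $\delta<\rho\le1$,*
$$s_l\,\omega(\rho)\ge\rho S-R,\qquad\gamma(z^l)\le\frac{\delta}{\rho-\delta}\,\omega(\rho).\tag{4}$$

*Proof.* Fix $y\in X$, and let $\Gamma$ be the supremum of $\gamma$ on $(1-\rho)y+\rho X$. By Lemma 2(a),
$$\Gamma\ge(1-\rho)\langle g^k,y-x^k\rangle+\rho\max_{\xi\in X}\langle g^k,\xi-x^k\rangle.$$
Multiplying by $\lambda_k$ and summing, we obtain
$$s_l\Gamma\ge-(1-\rho)R+\rho(S-R)=\rho S-R.$$
Taking the infimum over $y$ proves the first inequality. The second follows because $\gamma(z^l)\le R/s_l$ by Lemma 2(b). □

We first apply this to the method of [1]. Let $(d,H)$ belong to the class $\mathcal F_+(\bar C)$ defined there, with $d$ being $\sigma$-strongly convex in the Euclidean norm. Let
$$p(g,x)=\operatorname*{argmin}_{y\in V}\{\langle g,y\rangle+d(y,x)\}.$$
For $x\in X^\circ$ we have $p(g,x)\in X^\circ$, and the proof of [1, Lemma 13(a)] gives
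$$\langle g,x-\xi\rangle\le H(\xi,x)-H(\xi,p(g,x))+\sigma^{-1}|g|^2,\qquad\forall\xi\in X,\tag{5}$$
for every $g$. Here $H\ge0$, and $|g|$ is the norm of the projection of $g$ onto $E$. We may use this projection because $p(g,x)$ and the left side depend only on it.

If some $g^k$ is orthogonal to $E$, then $\gamma(x^k)=0$ by Lemma 2 and we stop. We disregard this case below.

**Theorem 6.** *Let Assumption A hold, let $x^1\in X^\circ$, and suppose that $V_H:=\sup_{\xi\in X}H(\xi,x^1)<\infty$. Let $X$ contain a ball of $V$ of radius $r$. Define*
$$x^{k+1}=p(\lambda_kg^k,x^k),\qquad g^k\in G(x^k),\qquad\lambda_k=\theta_k/|g^k|,$$
*where $\theta_k>0$. Then (4) holds with*
$$R=V_H+\sigma^{-1}\sum_{k=1}^l\theta_k^2,\qquad S=r\sum_{k=1}^l\theta_k.$$
*If $\sum\theta_k=\infty$ and $\sum\theta_k^2<\infty$, every cluster point of $\{z^l\}$ is a zero of $\gamma$. If, in addition, $H(x,y)$ is a positive multiple of $\|x-y\|^2$, the whole sequence $\{z^l\}$ converges.*

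*Proof.* Summing (5) gives the first inequality in (3). If $y$ is the center of the ball, then
$$\max_{\xi\in X}\langle g^k,\xi-x^k\rangle\ge r|g^k|-\langle g^k,x^k-y\rangle,$$
which gives the second.

Under the summability conditions, (4) with $\rho=1/2$ shows that $s_l\to\infty$ and $\gamma(z^l)\to0$. Lemma 2(c) then identifies the cluster points.

The last assertion follows by the classical argument of [13]. For a zero $z$ of $\gamma$, Lemma 2(a) and (5) give
$$H(z,x^{k+1})\le H(z,x^k)+\theta_k^2/\sigma,$$
so $\|x^k-z\|$ converges. If $z,z'$ are cluster points of $\{z^l\}$, it follows that $\langle x^k,z-z'\rangle$ converges. Since $s_l\to\infty$, so does $\langle z^l,z-z'\rangle$. Hence $z=z'$. □

*Remark 7.* The factor $1/r$ is costly. For the logarithmic-quadratic distance on the simplex with $m$ vertices, Theorem 6 needs on the order of $m^2/\varepsilon^2$ steps to give $\delta\le\varepsilon$. The method below needs on the order of $m/\varepsilon^2$.

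For $x\in X$, put $\hat x=(c+x)/2\in X^\circ$. From now on, let
$$H(y,x)=\Phi(\hat y)-\Phi(\hat x)-\langle\nabla\Phi(\hat x),\hat y-\hat x\rangle.$$
This is the Bregman distance of $x\mapsto\Phi(\hat x)$, which is a barrier for the dilated set $c+2(X-c)$. Shifting a barrier outward is an old device; see [14]. Here it ensures, by (2), that
$$0\le H(\xi,c)\le\nu\ln2,\qquad\forall\xi\in X.\tag{6}$$
A small multiple of the original barrier keeps the iterates interior:
$$p_\theta(g,x)=\operatorname*{argmin}_{y\in X^\circ}\Big\{\langle g,y\rangle+H(y,x)+\frac{\theta^2}{\nu}\Phi(y)\Big\}.$$
The minimizer exists and is unique by Lemma 4.

**Algorithm 8.**

*Initialization.* Set $x^1=c$ and choose $\theta_k\in(0,1/4]$.

*Iteration Step.* Take $g^k\in F(x^k)+\partial f(x^k)$ and compute
$$\lambda_k=\frac{\theta_k}{\|g^k\|^*_{\hat x^k}},\qquad x^{k+1}=p_{\theta_k}(\lambda_kg^k,x^k).$$

**Lemma 9.** *Let $x\in X^\circ$, $0<\theta\le1/4$, $\|g\|^*_{\hat x}\le\theta$, and $x^+=p_\theta(g,x)$. Then*
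$$\langle g,x-\xi\rangle\le H(\xi,x)-H(\xi,x^+)+5\theta^2,\qquad\forall\xi\in X.$$

*Proof.* Test the optimality condition in the direction $\xi-x^+$. The three-point identity and Lemma 4(iii) give
$$\langle g,x^+-\xi\rangle\le H(\xi,x)-H(\xi,x^+)-H(x^+,x)+\theta^2.$$
Put $t=\frac12\|x^+-x\|_{\hat x}$. By Lemma 4(ii),
$$\langle g,x-x^+\rangle-H(x^+,x)\le2\theta t-t+\ln(1+t)\le-2\theta-\ln(1-2\theta)\le4\theta^2.$$
The middle inequality comes from maximizing over $t\ge0$. Adding the two estimates completes the proof. □

**Theorem 10.** *Let Assumption A hold, let $\Phi$ be a $\nu$-self-concordant barrier for $X$, and let $\{x^k\}$ be generated by Algorithm 8.*

(a) *The estimates (4) hold with $R=\nu\ln2+5\sum_{k=1}^l\theta_k^2$ and $S=\sum_{k=1}^l\theta_k$. If $\theta_k\to0$ and $\sum\theta_k=\infty$, every cluster point of $\{z^l\}$ is a zero of $\gamma$.*

(b) *If $N\ge64\nu$ and $\theta_k=\frac13\sqrt{\nu/N}$ for $k\le N$, then*
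$$\gamma(z^N)\le\omega\big(8\sqrt{\nu/N}\big),\qquad\gamma(z^N)\le8\sqrt{\nu/N}\;\omega(1).\tag{7}$$
*If moreover $N\ge256\nu$, then*
$$\gamma(z^N)\le16\sqrt{\nu/N}\;\omega(1/2),\tag{8}$$
*where $\omega(1/2)$ is always finite.*

*Proof.* (a) Summing Lemma 9 and using (6) gives the first inequality in (3). By Lemma 4(i) at $\hat x^k$,
$$\max_{\xi\in X}\langle g^k,\xi-x^k\rangle\ge\|g^k\|^*_{\hat x^k}+\langle g^k,\hat x^k-x^k\rangle=\frac{\theta_k}{\lambda_k}-\frac12\langle g^k,x^k-c\rangle.$$
The weighted sum of the right sides is at least $S-R/2$, so Lemma 5 applies. Under the stated conditions on the steps, $R/S\to0$. Hence $\gamma(z^l)\to0$, and Lemma 2(c) identifies the cluster points.

(b) Here $\delta=(3\ln2+5/3)\sqrt{\nu/N}\le4\sqrt{\nu/N}$. Apply (4) with $\rho=8\sqrt{\nu/N}$, $\rho=1$, and $\rho=1/2$. □

We do not assert that the whole sequence $\{z^l\}$ converges for Algorithm 8.

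*Remark 11.* Let $\mathcal D_m$ be the set of real symmetric positive semidefinite $m\times m$ matrices of trace one. Take $\Phi=-\ln\det$, so that $\nu=m$. Computing $p_\theta$ reduces to matrix diagonalization and one scalar equation for the trace multiplier.

For example, let $F=0$ and $f(x)=\operatorname{tr}(Bx^{-1})$ with $B\succ0$. Then $\omega(1)=\infty$, and $\nabla f$ is unbounded even in the local norm. If $x^*$ is a minimizer, every point of $(1-\rho)x^*+\rho\mathcal D_m$ dominates $(1-\rho)x^*$. Thus (7) gives, for $N>64m$,
$$f(z^N)\le\frac{f(x^*)}{1-8\sqrt{m/N}}.$$

The following by-product illustrates what is gained by removing the logarithm.

**Corollary 12.** *Let $X$ satisfy (A₁) and have a $\nu$-self-concordant barrier. Let $a_1,\dots,a_M$ be affine functions that are nonnegative and sum to $1$ on $X$. For $0<\varepsilon\le1$, some nonnegative combination of at most $\lceil64\nu/\varepsilon^2\rceil$ of them takes values in $[1-\varepsilon,1+\varepsilon]$ on $X$.*

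*Proof.* Discard the functions that vanish identically on $X$. The others are positive on $X^\circ$. Put
$$N=\lceil64\nu/\varepsilon^2\rceil,\qquad\theta=\tfrac13\sqrt{\nu/N},\qquad R=\nu\ln2+5N\theta^2\le\varepsilon N\theta/2.$$
Start with $x^1=y^1=c$. Since the functions sum to $1$, one of them, say $a^k$, satisfies $a^k(y^k)\le a^k(x^k)$. Set $\lambda_k=\theta/a^k(\hat x^k)$ and
$$x^{k+1}=p_\theta(\lambda_k\nabla a^k,x^k),\qquad y^{k+1}=p_\theta(-\lambda_k\nabla a^k,y^k).$$
Lemma 4(i) gives $\|\nabla a^k\|_x^*\le a^k(x)$ for every $x\in X^\circ$, so Lemma 9 applies to both sequences.

Let $b=\sum_{k\le N}\lambda_ka^k$ and $T=\sum_{k\le N}\lambda_ka^k(x^k)$. Summation gives $T-R\le b\le T+R$ on $X$. Also,
$$N\theta=(b(c)+T)/2\le T+R/2,$$
so $T\ge N\theta/2$. Hence $b/T$ is the required combination. □

For $\mathcal D_m$ this is, up to the constant, the sparsification theorem of Batson, Spielman, and Srivastava [15]. The use of two regret sequences comes from [16]. For sums in convex cones, Saunderson [17] obtained $O(\nu^2/\varepsilon^2)$ terms in general and $O(\nu/\varepsilon^2)$ under an extra condition on the barrier. We make no priority claim for this corollary.

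## 4. Optimality of the Convergence Estimate

It suffices to consider $F=0$. A *method* makes $N\ge1$ adaptive queries in $X$, receives a value and a subgradient of $f$ at each, and returns a point $z\in X$. It may be randomized, and its rules are assumed measurable.

Given affine functions $a_0,\dots,a_M$ and $I\subset\{1,\dots,M\}$, put $f_I=\max_{i\in I\cup\{0\}}a_i$. The oracle returns the value and gradient of the active function of least index. Fix the method's random seed, and let $z_I$ be its output on $f_I$. We use the sample compression argument of learning theory [18].

**Lemma 13.** (a) *For every $I$ there is $J\subset I$ with $|J|\le N$ and $z_J=z_I$.*

(b) *Let $M\ge8N$, let $a_0$ be fixed, and let $a_1,\dots,a_M$ be independent random affine functions with $\mathbb P(a_i(x)\ge0)\ge1/2$ for every $x\in X$. For $I=\{1,\dots,M\}$, we have $\mathbb P(f_I(z_I)<0)<1/2$.*

*Proof.* (a) Let $J$ consist of the nonzero indices used by the oracle in the run on $f_I$. By induction, the run on $f_J$ has the same queries and answers.

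(b) There are at most $(eM/N)^N$ sets $J$ with $|J|\le N$. For each fixed $J$, the point $z_J$ is independent of the $a_i$ with $i\notin J$. By (a),
$$\mathbb P(f_I(z_I)<0)\le(eM/N)^N2^{-(M-N)}\le(8e/128)^N<1/2.\qquad\square$$

A failure probability that holds for every seed and a random $f$ also holds, by Fubini's theorem, for a random seed and some fixed $f$. We use this in both results below.

Let $\mathcal L$ be the compact set of affine functions on $V$ with minimum $0$ and maximum $1$ on $X$. Define $\alpha(X)$ by
$$1/\alpha(X)=\max_{x\in X}\min_{\ell\in\mathcal L}\ell(x).$$
Then $\alpha(X)-1$ is the Minkowski asymmetry of $X$. Both $\mathcal D_m$ and the simplex with $m$ vertices have $\alpha=m$.

**Proposition 14.** *In each case below, for every method there is a convex piecewise affine $f$ with $\omega(1)>0$ such that the stated inequality holds with probability at least $1/2$.*

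(a) *If $X$ satisfies (A₁) and $N\le\alpha(X)/32$, then $\gamma(z)\ge\omega(1)/2$.*

(b) *If $N\ge\nu$ are positive integers and $X$ is a product of $\nu$ Euclidean unit balls of dimension $q=\lceil8N/\nu\rceil$, then $\gamma(z)\ge\frac16\sqrt{\nu/N}\,\omega(1)$.*

*Proof.* (a) By the minimax theorem, there is a random $\ell\in\mathcal L$ with $\mathbb E\ell(x)\le1/\alpha$ for all $x\in X$. Take $M=8N$ independent copies and put $a_i=1-\alpha\ell_i/2$ and $a_0=-1$. Markov's inequality verifies the hypothesis of Lemma 13(b).

Choose a maximizer of each $\ell_i$. At the average of these points, every $\ell_i$ is at least $1/M\ge4/\alpha$. Thus $\min_Xf=-1$ and $\max_Xf\le1$. The event $f(z)\ge0$ gives the claim.

(b) Take $a_0=-1$ and the $\nu q$ coordinate functions, with independent uniform signs. Then $\min_Xf=-q^{-1/2}$ and $\omega(1)\le2$. Apply Lemma 13(b) and $q\le9N/\nu$. □

The set in (b) has the $\nu$-self-concordant barrier $-\sum_i\ln(1-\|x_i\|^2)$. This variant of the classical examples in [8] shows that the order $\sqrt{\nu/N}$ cannot be improved in general. We now show that it is also exact on $\mathcal D_m$, until $N$ reaches the order of the dimension.

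**Theorem 15.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $m$ be even, $0<\varepsilon\le1/4$, $\varepsilon^2m\ge20000$, and $1\le N\le\kappa_0m/\varepsilon^2$. For every method on $\mathcal D_m$ there is a convex piecewise affine $f$ such that, with probability at least $1/2$,*
$$\gamma(z)>\frac\varepsilon5\,\omega(1).$$

*Proof.* Put $\tau=\varepsilon^2m$ and $M=N(1+\lceil e^{6\tau}\rceil)$. The proof has four steps.

*Step 1: the random function.* Let $\Delta=U\Delta_0U^T$, where $U$ is Haar distributed on $SO(m)$ and $\Delta_0$ is diagonal with $m/2$ entries equal to each of $1$ and $-1$. Then
$$x^*=(\mathrm{Id}+\Delta)/m\in\mathcal D_m.$$
Independently, take standard Gaussian vectors $w_1,\dots,w_M\in\mathbb R^m$. Define
$$a_0=-\varepsilon/4,\qquad a_i(x)=1-w_i^Txw_i,\qquad I=\{i\ge1:a_i(x^*)\le-\varepsilon/4\}.$$
The function $f=f_I$ has minimum $-\varepsilon/4$ and is at most $1$ on $\mathcal D_m$. Hence $\omega(1)\le17/16$, and it suffices to prove that $\mathbb P(f_I(z_I)<0)\le1/2$.

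*Step 2: correlation with $\Delta$ is rare.* For $z\in\mathcal D_m$, choose an orthonormal eigenbasis measurably. Let $\Delta_z$ act as $1$ on the eigenvectors of the $m/2$ largest eigenvalues and as $-1$ on the others. Let $t$ be a median eigenvalue of $z$. Since $\Delta$ and $\Delta_z$ have trace zero,
$$\operatorname{tr}(\Delta z)\le\|z-t\,\mathrm{Id}\|_1=\operatorname{tr}(\Delta_zz),\tag{9}$$
where $\|\cdot\|_1$ is the trace norm.

We use concentration on $SO(m)$ [19, Chapter 5]. For $m\ge3$, a function that is $K$-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $\exp(-\kappa ms^2/K^2)$, where $\kappa>0$ is absolute.

For fixed $z$, the function $U\mapsto\operatorname{tr}(\Delta_zU\Delta_0U^T)$ has mean zero and is $2\sqrt m$-Lipschitz. With $\kappa_1=\kappa/16$, this yields
$$\mathbb P\big(\operatorname{tr}(\Delta_z\Delta)>m/2\big)\le e^{-\kappa_1m^2}.\tag{10}$$

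*Step 3: an uncorrelated point is separated from $x^*$.* Fix $z$ and $\Delta$ with $\operatorname{tr}(\Delta_z\Delta)\le m/2$, and let
$$A(z,\Delta)=\{w:\ w^Tx^*w\ge1+\varepsilon/4,\quad w^Tzw\le1\}.$$
We claim that the standard Gaussian measure $P$ satisfies
$$P(A(z,\Delta))\ge e^{-5\tau}.\tag{11}$$

Put $B=\Delta-\Delta_z$, which has trace zero and operator norm at most $2$. Let $Q$ be the centered Gaussian measure with covariance $\Sigma=\mathrm{Id}+\varepsilon B$. By (9) and the correlation assumption,
$$\mathbb E_Q\,w^Tzw\le1,\qquad\mathbb E_Q\,w^Tx^*w=1+\frac\varepsilon m\operatorname{tr}(B\Delta)\ge1+\frac\varepsilon2.$$
The second quadratic form has variance at most $2\|\Sigma\|^2\|x^*\|_F^2\le9/m$. By Chebyshev's inequality,
$$Q(w^Tx^*w<1+\varepsilon/4)\le144/\tau\le1/120.$$

Under $Q$, the variable $Y=w^Tzw-\mathbb E_Qw^Tzw$ has the form $\sum_j\beta_j(\eta_j^2-1)$, where the $\eta_j$ are independent standard normal variables and $\beta\ne0$. Therefore
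$$\mathbb EY^4=48\sum_j\beta_j^4+12\Big(\sum_j\beta_j^2\Big)^2\le15(\mathbb EY^2)^2.$$
Hölder's inequality, $\mathbb EY=0$, and the Cauchy–Schwarz inequality give
$$\frac{\mathbb EY^2}{15}\le(\mathbb E|Y|)^2=4(\mathbb EY_-)^2\le4\,\mathbb EY^2\;Q(Y\le0).$$
Thus $Q(w^Tzw\le1)\ge1/60$, and consequently $Q(A(z,\Delta))\ge1/120$.

A Gaussian integration gives
$$\int\Big(\frac{dQ}{dP}\Big)^2dP=\det(\mathrm{Id}-\varepsilon^2B^2)^{-1/2}\le e^{4\tau}.$$
By the Cauchy–Schwarz inequality, $P(A(z,\Delta))\ge120^{-2}e^{-4\tau}$. This proves (11).

*Step 4: compression.* Suppose that $f_I(z_I)<0$, and take $J$ from Lemma 13(a). No $w_i$ lies in $A(z_J,\Delta)$, because such an index would belong to $I$ and satisfy $a_i(z_I)\ge0$.

For each fixed $J$ with $|J|\le N$, the point $z_J$ is independent of $\Delta$ and of $(w_i)_{i\notin J}$. By (10) and (11), the probability that none of these vectors lies in $A(z_J,\Delta)$ is at most
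$$e^{-\kappa_1m^2}+(1-e^{-5\tau})^{M-N}\le e^{-\kappa_1m^2}+e^{-Ne^\tau}.$$
There are at most $(eM/N)^N\le e^{7\tau N}$ such sets. Take $\kappa_0=\kappa_1/14$, so that $\kappa_1m^2\ge14\tau N$. Then
$$\mathbb P(f_I(z_I)<0)\le e^{-7\tau N}+e^{-(e^\tau-7\tau)N}<1/2.\qquad\square$$

**Corollary 16.** *Let $m$ be even and $\sqrt{800/m}\le\varepsilon\le1/20$. Consider convex lower semicontinuous functions that are bounded on $\mathcal D_m$. The number of evaluations needed to guarantee $\gamma(z)\le\varepsilon\omega(1)$ with probability at least $2/3$ is $\Theta(m/\varepsilon^2)$.*

*Proof.* By (7), $\lceil64m/\varepsilon^2\rceil$ evaluations suffice. For the lower bound, apply Theorem 15 with $5\varepsilon$ in place of $\varepsilon$. □

*Remark 17.* If the data on $\mathcal D_m$ are bounded by $L$ in operator norm, mirror descent with the matrix entropy reaches gap $\varepsilon L$ in $O(\varepsilon^{-2}\ln m)$ evaluations; see [20]. In the range of Corollary 16, bounding only the range of $f$ therefore raises the factor $\ln m$ to $m$. Algorithm 8 attains this order.
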